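# Global Convergence of Primal-Dual Active-Set Methods under Spectral-Norm Perturbations of M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual active-set (PDAS) methods for quadratic optimization problems (QPs) with $n$ upper bounds and a positive definite reduced Hessian. Curtis and Han proved that such a method terminates, whichever violated indices it exchanges, if the reduced Hessian is $M+E$ with $M$ a symmetric M-matrix and $\|E\|_1$ below an unspecified threshold. We prove that $\|E\|_2\le\lambda_{\min}(M)/(4\log_2(16r))$ suffices, where $r\le n$ is the stable rank of $E$. The condition number of $M$ is unrestricted, and the result extends to perturbations of H-matrices with positive diagonal. The logarithm cannot be removed, even for the classical method that exchanges all violated indices. For all large $n$, that method can cycle on strictly convex QPs at relative distance $O(1/\log n)$ from an H-matrix, and at relative distance $O(\log\log n/\log n)$ from an M-matrix. Finally, under our sufficient condition, convergence persists with inexact subproblem solves if the residuals tend to zero and each update includes a most violated index.

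**Key words.** convex quadratic optimization, primal-dual active-set methods, M-matrices, H-matrices, cycling, Rademacher–Menshov inequality

**AMS subject classifications.** 49M15, 65K05, 90C20, 90C33

## 1. Introduction

A PDAS method [3, 11] guesses which bounds of a QP are active, solves a linear system, and revises the guess at indices where a sign condition is violated. The classical method revises all such indices, and we call this the *full update*. It can cycle [2], so convergence requires either structure in the problem or a safeguard in the algorithm [13, 21]. This paper concerns methods without safeguards.

Hintermüller, Ito, and Kunisch [11] proved convergence of the full update for M-matrices and for their sufficiently small perturbations in the 1-norm. Curtis and Han [7, Theorem 3(b)] extended this result to QPs with equality constraints and to updates that exchange any nonempty set of violated indices. That freedom is the basis of their inexact algorithms. Neither theorem states how large the perturbation may be.

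Other results fall into two groups. The first uses signs or absolute values of the entries. For M-matrices, every rule that exchanges one index at a time needs only linearly many steps [8]. H-matrices with positive diagonal are hidden Minkowski matrices [18], for which the problem is a linear program [16] and pivoting is acyclic (see [9, section 6]). Conditions of diagonal dominance type also appear in [6, 12, 14]. The second group uses the spectral norm and proves convergence of the full update for matrices near a multiple of the identity [1, 10]. It does not cover ill-conditioned M-matrices such as discrete Laplacians.

We make three contributions. First, we prove termination for every update rule under an explicit spectral-norm bound on the perturbation of an arbitrary M-matrix, or of an H-matrix with positive diagonal (Theorem 2). The bound depends on the stable rank of the perturbation, only through a logarithm, and not otherwise on the dimension. For dense perturbations it can exceed the entrywise bounds by a factor of order $\sqrt n/\log n$, and it covers matrices that are not hidden Minkowski (Example 4). Second, we construct cycles of the full update which show that, as a function of $n$, the bound is sharp up to a constant for H-matrices and up to a factor of order $\log\log n$ for M-matrices (Theorem 7). Thus, the dimension-free radius available near the identity does not extend to M-matrices. Third, we prove convergence with inexact solves whose sign decisions are not certified (Theorem 6).

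Two remarks delimit these results. First, we prove finite termination and not a polynomial iteration bound, and we leave unchanged the separate condition (a) of [7, Theorem 3]. Second, the gain concerns large problems. With our constant, the logarithmic bound overtakes the Frobenius-norm bound in Corollary 3 when the stable rank exceeds 4096.

Section 2 states the main theorem, section 3 treats inexact solves, and section 4 constructs the cycles. Section 5 concludes. The main theorem is proved in Appendix A.

*Notation.* Index sets used as subscripts select subvectors and submatrices. Inequalities and absolute values are entrywise, and $\mathbf 1$ is a vector of ones. The *stable rank* of $E\ne0$ is $r(E):=\|E\|_F^2/\|E\|_2^2\in[1,\operatorname{rank}E]$, and $r(0):=1$. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. An *M-matrix* is a nonsingular Z-matrix with nonnegative inverse. We use three standard facts [4, Chapter 6]: principal submatrices of M-matrices are M-matrices; a Z-matrix that dominates an M-matrix entrywise is an M-matrix; and a symmetric Z-matrix is an M-matrix exactly when it is positive definite. The comparison matrix $\langle B\rangle$ has diagonal entries $|B_{ii}|$ and off-diagonal entries $-|B_{ij}|$. We call $B$ an *H-matrix* if $\langle B\rangle$ is an M-matrix.

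## 2. Fundamentals

We work in the setting of [7]. With $\mathcal B=\{1,\dots,n\}$, $\mathcal F=\{n+1,\dots,n+m\}$, a symmetric matrix $H$, and $A=[A_{\mathcal B}\ A_{\mathcal F}]\in\mathbb R^{m\times(n+m)}$, consider

$$\min_{x\in\mathbb R^{n+m}}\ c^Tx+\tfrac12x^THx\quad\text{s.t.}\quad Ax=b,\quad x_{\mathcal B}\le u.\tag{QP}$$

**Assumption 1.** The matrix $A_{\mathcal F}$ is invertible, and the reduced Hessian $R:=Z^THZ$ is positive definite, where $Z:=\begin{bmatrix}I\\-A_{\mathcal F}^{-1}A_{\mathcal B}\end{bmatrix}$.

Write $s:=u-x_{\mathcal B}$. The Karush–Kuhn–Tucker (KKT) conditions consist of $\min\{s,z\}=0$ and

$$c+Hx+A^Ty+\begin{bmatrix}z\\0\end{bmatrix}=0,\qquad Ax=b.\tag{1}$$

Their residual is denoted by $\mathrm{KKT}(x,y,z)$. Under Assumption 1, the equations (1) determine $x_{\mathcal F}$ and $y$ as affine functions of $s$ and reduce to

$$z=q+Rs\tag{2}$$

for a fixed vector $q$. Every pair $(R,q)$ with $R\succ0$ arises in this way, by taking $m=0$, $H=R$, $c=-q$, and $u=0$.

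The *subspace solution* of a partition $(\mathcal A,\mathcal I)$ of $\mathcal B$ is the unique solution of (1) with $s_{\mathcal A}=0$ and $z_{\mathcal I}=0$. Indices in $\mathcal A$ are *active* and the others are *inactive*. An index $i$ is *violated* if $s_i+z_i<0$. If no index is violated, then the subspace solution is the KKT point and the partition is called *optimal*.

**Algorithm 1** (PDAS framework of [7]). Given a partition and $\varepsilon_{opt}\ge0$, repeat the following steps.

1. Compute the subspace solution $(x,y,z)$.
2. If $\|\mathrm{KKT}(x,y,z)\|\le\varepsilon_{opt}$, then stop.
3. Select any nonempty set of violated indices, and move each to the other side of the partition.

Our main result follows. Its proof is given in Appendix A.

**Theorem 2.** *Suppose that Assumption 1 holds and $R=B+E$, where $B$ is an H-matrix with positive diagonal and*

$$\|\langle B\rangle^{-1}\|_2\,\|E\|_2\le\frac1{4\log_2(16\,r(E))}.\tag{3}$$

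*Then, for every initial partition and all selections in step 3, Algorithm 1 never revisits a partition. Hence, it terminates finitely, and it returns the KKT point of (QP) if $\varepsilon_{opt}=0$.*

The case $E=0$ is known in substance from the theory of hidden Minkowski matrices cited above. The same is true of part (ii) of the next corollary, which we include for comparison and because it contains [7, Theorem 3(b)].

**Corollary 3.** *Suppose that Assumption 1 holds and $R=M+E$, where $M$ is a symmetric M-matrix with smallest eigenvalue $\lambda$. The conclusions of Theorem 2 hold if either*

(i) *$\|E\|_2\le\lambda/(4\log_2(16\,r(E)))$, as is the case when $\|E\|_2\le\lambda/(4\log_2(16n))$; or*

(ii) *$\min\{\|E\|_1,\|E\|_F\}<\lambda$.*

*Proof.* For (i), take $B=M$. In (ii), symmetry of $E$ gives $\||E|\|_2<\lambda$, so $M-|E|$ is a positive definite Z-matrix. Since $\langle R\rangle\ge M-|E|$, Theorem 2 applies with $B=R$ and zero perturbation. □

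The proof in [7] shows that $\mathbf 1^Tx_{\mathcal B}$ decreases. A related property is the existence of $v>0$ with

$$R_{\mathcal{II}}^{-1}v_{\mathcal I}\ge0\quad\text{for all }\mathcal I.\tag{4}$$

Such a vector exists under [7, Theorem 3(a)], with $v=\mathbf 1$, and for every symmetric hidden Minkowski matrix [19]. It need not exist under (3).

*Example 4.* Let $n\equiv1\pmod4$ be prime, and let $C_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. Then $C$ is a symmetric circulant with $\|C\|_2=\sqrt n$. Corollary 3(i) covers $R=I+\varepsilon C/\sqrt n$ with $\varepsilon=1/(4\log_2(16n))$. If (4) held for some $v>0$, then averaging over cyclic shifts would give it for $v=\mathbf 1$. Let $\mathcal I$ be the set of squares modulo $n$, including 0, and put $\xi=R_{\mathcal{II}}^{-1}\mathbf 1\ge0$. Then $\mathbf 1^T\xi\ge|\mathcal I|/(1+\varepsilon)\ge n/4$. Row 0 of $R_{\mathcal{II}}\xi=\mathbf 1$ gives $1\ge\varepsilon\mathbf 1^T\xi/\sqrt n\ge\varepsilon\sqrt n/4$, which is false for large $n$.

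## 3. Inexact subspace solutions

The first two inexact algorithms of Curtis and Han certify, either always or eventually, that the exchanged indices are violated by the exact subspace solution. The proofs of [7, Theorems 5 and 8] use the structure of $R$ only through termination of Algorithm 1, so they apply under the hypotheses of Theorem 2. Here we show that certification can be omitted.

A *walk* is a sequence of partitions, with subspace solutions $(s(t),z(t))$, in which every index that changes sides between times $t$ and $t+1$ satisfies $s_i(t)+z_i(t)\le0$. Thus, a walk may also move degenerate indices. Appendix A proves the following statement and derives Theorem 2 from it.

**Proposition 5.** *Under the hypotheses of Theorem 2, $s$ and $z$ are constant along every periodic walk.*

An *inexact subspace solution* $(\tilde x,\tilde y,\tilde z)$ has $\tilde s_{\mathcal A}=0$ and $\tilde z_{\mathcal I}=0$, where $\tilde s:=u-\tilde x_{\mathcal B}$, and satisfies (1) up to a residual. We say that $i$ *appears violated* if $\tilde s_i+\tilde z_i<0$.

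**Theorem 6.** *Let the hypotheses of Theorem 2 hold. Consider an infinite sequence of partitions with inexact subspace solutions whose residuals tend to zero. Suppose that each update moves only indices that appear violated and, if there are any, moves one that minimizes $\tilde s_i+\tilde z_i$. Then all but finitely many of the partitions are optimal, and the inexact solutions converge to the KKT point.*

*Proof.* There are finitely many partitions, each with a nonsingular linear system. Hence, the difference between the inexact and exact subspace solutions tends to zero. The exact values $s_i+z_i$ range over a finite set, so eventually an index can appear violated only if $s_i+z_i\le0$. A tail of the sequence is therefore a walk.

From some later time on, every partition visited is visited again, so each step lies on a periodic walk. By Proposition 5, $(s,z)$ is eventually constant. An index moved after that time is active in one partition and inactive in the next, so it has $s_i=z_i=0$. If some index $j$ had $s_j+z_j<0$, then eventually it would appear violated, with a smaller value $\tilde s_j+\tilde z_j$ than every index having $s_i=z_i=0$. This contradicts the selection rule. □

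The first step of this proof resembles the decision-margin argument of [21] for a safeguarded method.

Theorem 6 applies to [7, Algorithm 4], whose guarantee [7, Theorem 10] requires the residual tolerance $\zeta$ to be zero. That algorithm divides $\zeta$ by a fixed factor whenever the KKT error fails to fall below a fixed fraction of its recent maximum. Let $\varepsilon_{opt}>0$, and let each update include a most violated index. If there were infinitely many updates, then the KKT errors would stay above $\varepsilon_{opt}$. This would force $\zeta\to0$ and contradict Theorem 6. Hence, the number of updates is finite for every initial $\zeta$.

## 4. Cycles of the full update

In this section we show that the logarithm in (3) is needed even for the classical selection rule.

**Theorem 7.** *There is an absolute constant $C_0$ such that, for all sufficiently large $n$, Algorithm 1 with the full update and $\varepsilon_{opt}=0$ cycles from some partition on an instance with $m=0$ and $R\succ0$ of each of the following types:*

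(i) *$R=B+E$, where $B$ is a symmetric H-matrix with positive diagonal and $\|\langle B\rangle^{-1}\|_2\|E\|_2\le C_0/\ln n$;*

(ii) *$R=M+E$, where $M$ is a symmetric M-matrix and $\|E\|_2\le C_0\,\lambda_{\min}(M)\ln\ln n/\ln n$.*

On a discrete obstacle problem, the full update releases constraints one layer at a time [20]. We use this effect to build timers and couple them through circulant matrices. Circulants also underlie the cycles in [2], and a logarithmic loss of a similar kind is known for the SOR method [17].

### 4.1. From periodic sequences to QPs

Sequences in this section are real and $T$-periodic, and $\Delta f(t):=f(t)-f(t-1)$. A pair $(w,p)$ is *admissible* if, after a shift of time, there is $\ell\in\{1,\dots,T-2\}$ such that

$$\begin{aligned}&0=w(0)\le w(1)\le\dots\le w(\ell),\\&w(t)=p(t)\quad(\ell<t\le T-1),\\&p(t)>w(\ell)\quad(\ell\le t\le T-2),\qquad p(T-1)<0.\end{aligned}\tag{5}$$

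We call the shifted time the *local time* of the pair.

**Lemma 8.** *Stack one period of each of $N$ admissible pairs into vectors $w,p\in\mathbb R^{NT}$. Let $G$ be a symmetric matrix with circulant $T\times T$ blocks such that $\|G\|_2<1$ and each of the $N$ blocks of $\bar p:=p+Gw$ is a constant vector. Then, for every $n\ge NT^2$, there are $q\in\mathbb R^n$ and a symmetric M-matrix $M$ such that the full update cycles for $R=M+\operatorname{diag}(G,0)\succ0$. Moreover, $\lambda_{\min}(M)=1$, and the leading block of $M$ of order $NT$ is diagonal.*

*Proof.* Take all $T$ time shifts of each pair. Since $G$ commutes with shifts, the vectors $w(t),p(t)\in\mathbb R^{NT}$ of values of these $NT$ pairs satisfy $p(t)=\bar p-Gw(t)$ for all $t$.

Give each of the $NT$ pairs a chain of indices $0,\dots,\ell$, and call index 0 its *port*. Let $s_{\rm port}$ be the vector of port variables. For a given chain, let $\tilde p$ be the corresponding component of $\bar p-Gs_{\rm port}$. With a large parameter $K$, put, for $1\le i\le\ell$,

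$$\delta_i:=w(i)-w(i-1)+\frac1K,\qquad f_i:=K(\ell+1-i),\qquad g_i:=f_i\Big(\frac{s_{i-1}-s_i}{\delta_i}-1\Big),$$

where $w$ is the chain's own sequence in local time. Set $g_0:=\tilde p-s_0$ and $f_{\ell+1}:=g_{\ell+1}:=0$, and define

$$z_i:=g_{i+1}-g_i\qquad(0\le i\le\ell).$$

With the ports listed first, this is a system (2) with matrix $\Lambda+D_0+\operatorname{diag}(G,0)$. Here $\Lambda$ is the weighted Laplacian of the chains and $D_0=\operatorname{diag}(I,0)$. The matrix is positive definite because $I+G\succ0$ and each chain is connected.

At local time $t\le\ell$, declare the indices $i<t$ of a chain inactive and the others active. At local time $t>\ell$, declare the whole chain inactive. We show that the full update generates this periodic sequence of partitions.

If $t\le\ell$, then the subspace solution has $g_0=\dots=g_t$ and $g_i=-f_i$ for $i>t$. Therefore,

$$s_{i-1}-s_i=\delta_i(1+g_0/f_i)\ \ (1\le i\le t),\qquad z_t=-f_{t+1}-g_0,\qquad z_i=K\ \ (i>t).\tag{6}$$

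Summing the first equations gives $s_0=w(t)+t/K+(\tilde p-s_0)\sum_{i\le t}\delta_i/f_i$, where the sum is $O(1/K)$. If $t>\ell$, then all $g_i$ vanish, so

$$s_0=\tilde p,\qquad s_i=s_0-w(i)-i/K.\tag{7}$$

At each time, the ports thus solve a square linear system. As $K\to\infty$, its equations tend to $s_0=w(t)$ for chains of the first kind and $s_0=\tilde p$ for chains of the second kind. The limit system is nonsingular because $\|G\|_2<1$, and by (5) its solution is $w(t)$. Hence, in each chain, $s_0\to w(t)$, $\tilde p\to p(t)$, and $g_0\to p(t)-w(t)$.

For large $K$, the relations (5)–(7) now identify the violated indices of a chain. At local time $t\le\ell$, only index $t$ is violated. For $\ell<t\le T-2$, none is. At $t=T-1$, all are. The full update therefore maps each partition to the next. Since the sequence is periodic and not constant, none of its partitions is optimal.

All values $s_i+z_i$ on this cycle are nonzero. The cycle thus persists if $D_0$ is replaced by $D=\operatorname{diag}(I,\eta I)$ with small $\eta>0$. Replacing $s$ by $D^{1/2}s$ and $z$ by $D^{-1/2}z$ preserves signs and yields the matrix $M+\operatorname{diag}(G,0)$, where $M=I+D^{-1/2}\Lambda D^{-1/2}$ has the stated properties. To reach dimension $n$, append active indices with $z_i=1+s_i$. □

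In both constructions below, $T$ is even. For $1\le k\le T/2$ and $\omega=2\pi k/T$, we write

$$\hat f(k):=\sum_{t=1}^T\Delta f(t)\,\mathrm e^{-\mathrm i\omega(t-1/2)}=2\mathrm i\sin(\omega/2)\sum_{t=1}^Tf(t)\,\mathrm e^{-\mathrm i\omega t}.$$

Both use the sawtooth defined by $\sigma(t):=t/T$ for $-1\le t\le T-2$. It satisfies $|\hat\sigma(k)|=1$ for all $k$, and $\|\Delta\sigma\|_2\le1$ over a period. Taking $\ell=T-2$ in (5) shows that

$$\text{if }d>0\text{ and }\Delta p(-1)\le-d,\text{ then }(d\sigma,\ p+\text{a suitable constant})\text{ is admissible.}\tag{8}$$

### 4.2. Perturbations of H-matrices

*Proof of Theorem 7(i).* Let $L=\lfloor\sqrt{n/8}\rfloor$ and $T=2L$. With sums over odd $k$ in $[1,L-1]$, define

$$S:=\sum_k\frac1k\ge\frac12\ln L,\qquad h(t):=-\frac1S\sum_k\frac1k\cos\frac{\pi k(t+1)}L.$$

Then $h(-1)=-1$, $h(L-1)=1$, and $h<1$ at the other times of a period. Also, $|\hat h(k)|\le\pi/S$ for all $k$.

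Put $w_2:=\sigma/2$. Let $C$ be the real circulant with eigenvalue $\hat h(k)/\hat w_2(k)$ at frequency $k$ and eigenvalue zero on constants. Then

$$Cw_2=h,\qquad\|C\|_2\le4\pi/\ln L,\qquad\|\Delta h\|_2\le\|C\|_2/2.$$

For large $L$, the maximum of $h+\sigma/4$ on $\{-2,\dots,L-1\}$ is attained only at $L-1$. Indeed, $\sigma$ increases on $\{-1,\dots,L-1\}$, and $h(-2)\to-1$. We can therefore choose the constant in $p_1:=\text{const}-h-\sigma/4$ so that $p_1>0$ on $\{-2,\dots,L-2\}$ and $-1/8\le p_1(L-1)<0$. Let $w_1$ equal $p_1$ on $\{-1,\dots,L-1\}$ and zero on the rest of the period. The pair $(w_1,p_1)$ is admissible, with local time 0 at time $L$. Moreover, $\Delta w_1(-1)=p_1(-1)\in[2,17/8]$, and $\|\Delta w_1\|_2\le3$ for large $L$.

Set $p_2:=\text{const}-w_1/2-C^Tw_1$. Then $\Delta p_2(-1)\le-1+3\|C\|_2\le-1/2$ for large $L$. By (8), the constant can be chosen to make $(w_2,p_2)$ admissible. Lemma 8 applies with $N=2$ and

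$$G=\frac12\begin{bmatrix}0&I\\I&0\end{bmatrix}+\begin{bmatrix}0&C\\C^T&0\end{bmatrix}.$$

Let $P$ and $E$ be these two summands padded with zeros, and put $B:=M+P$. Then $\langle B\rangle=M-P\succeq I/2$. Thus, $B$ is an H-matrix and $\|\langle B\rangle^{-1}\|_2\|E\|_2\le8\pi/\ln L$. □

### 4.3. Perturbations of M-matrices

Here the entire coupling $G$ must be small. We choose pairs for which $p$ is small relative to $w$ at every nonzero frequency, and we use a sawtooth pair to make the coupling symmetric.

*Proof of Theorem 7(ii).* Let $\alpha:=10\ln\ln n/\ln n$, $\tau:=\lceil\alpha^{-3/\alpha}\rceil$, and $T:=8\tau$. For large $n$, we have $\alpha\le1/10$ and $\alpha^{-3/\alpha}\le n^{0.3}$, and hence $T^3\le n$. We construct $N=4\tau+2\le T$ pairs.

*Step 1: pairs with power-law edges.* Let $\varphi(t):=(\min\{|t|,\tau\}/\tau)^\alpha$, where $|t|$ is the distance from $t$ to $T\mathbb Z$. For $2\tau\le L<6\tau$, put

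$$p_L(t):=(4\tau)^{-1/2}\big(\varphi(t)+\varphi(t-L)-1\big).$$

This sequence vanishes at $0$ and $L$ and is positive elsewhere in the period. Let $w_L$ equal $p_L$ on $\{0,\dots,L\}$ and zero elsewhere. With $\mu_t:=\Delta\varphi(t)$ and $\psi_k:=\sum_{t=1}^\tau\mu_t\mathrm e^{-\mathrm i\omega(t-1/2)}$, we have

$$\sqrt{4\tau}\,\hat w_L(k)=\psi_k-\mathrm e^{-\mathrm i\omega L}\bar\psi_k,\qquad\sqrt{4\tau}\,\hat p_L(k)=(\psi_k-\bar\psi_k)(1+\mathrm e^{-\mathrm i\omega L}).$$

Both are real multiples of $\mathrm i\,\mathrm e^{-\mathrm i\omega L/2}$, so $\overline{\hat w_L(k)}\hat p_L(k)$ is real. The average of $\mathrm e^{\mathrm i\omega L}$ over the $T/2$ values of $L$ has modulus at most $2/(T\sin(\pi/T))\le3/4$. Hence,

$$\sum_L|\hat w_L(k)|^2\ge\tfrac12|\psi_k|^2,\qquad\sum_L|\hat p_L(k)|^2\le16(\operatorname{Im}\psi_k)^2.\tag{9}$$

The numbers $\mu_1,\dots,\mu_\tau$ decrease, $\mu_1\le\alpha^3$, and $\mu_t\le\alpha\varphi(t-1)/(t-1)$ for $t\ge2$. Let $t_0:=\min\{\tau,\lceil1/\omega\rceil\}$. The terms of $\psi_k$ with $t\le t_0$ sum to $\varphi(t_0)$ up to an error of at most

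$$\sum_{t\le t_0}\mu_t\,\omega(t-\tfrac12)\le2\alpha^3+\tfrac32\alpha\varphi(t_0).$$

If $t_0<\tau$, then summation by parts bounds the sum of the remaining terms by $\mu_{t_0+1}/\sin(\omega/2)\le\pi\alpha\varphi(t_0)$. Thus, $|\psi_k-\varphi(t_0)|\le5\alpha\varphi(t_0)+2\alpha^3$, and so $\varphi(t_0)\le2|\psi_k|+4\alpha^3$. Since $t_0=\tau$ when $k=1$, we obtain

$$|\operatorname{Im}\psi_k|\le10\alpha|\psi_k|+4\alpha^3,\qquad|\psi_1|\ge\tfrac13.\tag{10}$$

*Step 2: a pair with a jump.* Let $p_0(t):=\alpha^2\sin^2(\pi t/T)$. Let $w_0$ equal $p_0$ on $\{T/2,\dots,T\}$ and zero on the rest of the period. Then $\hat p_0(k)=0$ for $k\ge2$, and $|\hat p_0(1)|,|\hat w_0(1)|\le2\alpha^2$. The sequence $\Delta w_0$ is a point mass of size $\alpha^2$ minus a nonnegative unimodal sequence bounded by $\pi\alpha^2/T$. Summation by parts gives

$$|\hat w_0(k)|\ge\alpha^2\Big(1-\frac{\pi}{T\sin(\pi k/T)}\Big)\ge\alpha^2\Big(1-\frac\pi{2k}\Big)\ge\frac{\alpha^2}5\qquad(k\ge2).\tag{11}$$

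Place local time $T-1$ at time $L$ for $(w_L,p_L)$, and at time $T$ for $(w_0,p_0)$. These pairs satisfy (5), except that the strict inequalities at local times $\ell$ and $T-1$ may be equalities. Make them admissible by adding $\eta>0$ to $p$ at local time $\ell$ and subtracting $\eta$ from both $w$ and $p$ at local time $T-1$. All transforms change by $o(1)$ as $\eta\to0$ with $\alpha$ fixed.

*Step 3: a balancing pair.* Let $\gamma_k$ be the imaginary part of $\sum\overline{\hat w(k)}\hat p(k)$, summed over the pairs constructed so far. Then $|\gamma_1|\le4\alpha^4+o(1)$, and $\gamma_k=o(1)$ for $k\ge2$. Also, $\gamma_{T/2}=0$ because the sequences are real. Put $w_*:=\alpha^3\sigma$, and let $g$ be a real sequence with

$$\hat g(k)=-\mathrm i\gamma_k\alpha^{-6}\hat w_*(k)\qquad(1\le k\le T/2).$$

Then $|\hat g(1)|\le4\alpha+o(1)$, and $\hat g(k)=o(1)$ for $k\ge2$. Fourier inversion gives $|\Delta g|\le8\alpha/T+o(1)$. Set $p_*:=2w_*+g+\text{const}$. Since $T\ge8\alpha^{-30}$, for small $\eta$ we have

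$$\Delta p_*(-1)\le-2\alpha^3+(2\alpha^3+8\alpha)/T+o(1)\le-\alpha^3.$$

By (8), the constant can be chosen to make $(w_*,p_*)$ admissible. By construction, $\operatorname{Im}\big(\overline{\hat w_*(k)}\hat p_*(k)\big)=-\gamma_k$.

*Step 4: the coupling.* Collect the transforms of all $N$ pairs in vectors $W_k,P_k\in\mathbb C^N$. Step 3 makes $W_k^*P_k$ real. For small $\eta$, the estimates (9)–(11) and the bounds on $\hat p_0$ and $\hat g$ give absolute constants $c_1,c_2>0$ with

$$\|W_k\|_2\ge c_1(|\psi_k|+\alpha^2),\qquad\|P_k\|_2\le c_2\,\alpha\,(|\psi_k|+\alpha^2).$$

For $k=1$, both bounds use $|\psi_1|\ge1/3$.

Two distinct complex vectors with equal norms and a real inner product are exchanged by a Householder reflection. Consequently, there is a Hermitian matrix $G_k$ with $G_kW_k=-P_k$ and $\|G_k\|_2=\|P_k\|_2/\|W_k\|_2\le c_2\alpha/c_1$. It can be taken real for $k=T/2$. Put $G_0:=0$ and $G_{-k}:=\overline{G_k}$. The matrix $G$ with circulant blocks that acts as $G_k$ at frequency $k$ is real and symmetric, and $\|G\|_2\le c_2\alpha/c_1<1$ for large $n$. Every block of $p+Gw$ is constant. Lemma 8 completes the proof, with $E=\operatorname{diag}(G,0)$. □

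## 5. Conclusion

We have replaced the unspecified 1-norm threshold in the perturbation theorem of Curtis and Han by an explicit spectral-norm threshold that is valid for every selection of violated indices. In dimension $n$, the largest relative radius that guarantees convergence around all H-matrices with positive diagonal has order $1/\log n$, both for arbitrary selections and for the full update. For the full update around M-matrices, our bounds differ by a factor of order $\log\log n$, and we do not know the exact order.

## Appendix A. Convergence of Algorithm 1

We prove Proposition 5 and Theorem 2. No merit function is used. Instead, we show that the oscillation of $s$ along a periodic walk is controlled by that of $Es$, and then that multiplication by $E$ reduces oscillation.

**Lemma 9.** *Let $M$ be an M-matrix, and consider a walk on the times $a\le t\le b$. Put $g(t):=z(t)-Ms(t)$ and $\delta_i:=\max\{g_i(t)-g_i(t'):a\le t'\le t\le b\}$. Then $s(a)-s(b)\le M^{-1}\delta$.*

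*Proof.* Let $h:=M^{-1}\delta\ge0$, and let $Y(t)$ be the entrywise maximum of $s(a),\dots,s(t)$. It suffices to prove by induction that $\xi(t):=Y(t)-s(t)-h\le0$. This is clear for $t=a$. Let $t>a$.

Suppose that $i$ is active at time $t$. If it has been active since time $a$, then $Y_i(t)=0$. Otherwise, let $t'$ be the last earlier time at which it was inactive. Then $s_i(t')\le0$, so $Y_i(t')\le h_i$ by induction, and $s_i$ has been zero since. In both cases, $\xi_i(t)\le0$.

Suppose that $i$ is inactive at time $t$. Let $t'\le t$ be the last time with $s_i(t')=Y_i(t)$. We claim that $z_i(t')\le0$. This is clear if $i$ is inactive at $t'$. Otherwise, $t'<t$ and $s_i(t')=0$. By the choice of $t'$, the index is then inactive at $t'+1$, and the claim follows from the definition of a walk.

Since $Y(t)\ge s(t')$ with equality in component $i$, and $M$ is a Z-matrix,

$$[MY(t)]_i\le[Ms(t')]_i\le-g_i(t')\le-g_i(t)+\delta_i=[Ms(t)]_i+[Mh]_i.$$

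For the partition $(\mathcal A,\mathcal I)$ at time $t$, we have thus shown that $\xi_{\mathcal A}\le0$ and $[M\xi]_{\mathcal I}\le0$. It follows that $M_{\mathcal{II}}\xi_{\mathcal I}\le-M_{\mathcal{IA}}\xi_{\mathcal A}\le0$, and hence $\xi_{\mathcal I}\le0$. □

We measure oscillation by a one-sided form of Chanturiya's modulus of variation [5]. For a real $T$-periodic sequence $f$ and $j\ge1$, let

$$v_j(f):=\max\Big\{\sum_{l=1}^j\big(f(b_l)-f(a_l)\big):\ a_1\le b_1\le a_2\le\dots\le b_j\le a_1+T\Big\}.$$

Passing to the complementary intervals shows that $v_j(-f)=v_j(f)$. Thus, $v_j$ is a seminorm that vanishes on constants, and $v_1(f)=\max f-\min f$. For $k\ge0$, define the seminorm

$$\|f\|_{(k)}:=\max\Big\{\sum_{j=1}^{2^k}(c_j-c_{j+1})v_j(f):\ c_1\ge\dots\ge c_{2^k}\ge c_{2^k+1}=0,\ \|c\|_2\le1\Big\}.$$

For an $\mathbb R^n$-valued sequence $f$, we apply $v_j$ componentwise and put $\Phi_k(f):=\big(\sum_i\|f_i\|_{(k)}^2\big)^{1/2}$.

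**Lemma 10.** (i) *If $f$ is scalar and $v_j(f)\le\beta_1+\dots+\beta_j$ for all $j\le2^k$, then $\|f\|_{(k)}^2\le\sum_{j\le2^k}\beta_j^2$. In particular, $\|f\|_{(k)}$ is bounded in $k$.*

(ii) *If $d_l$ are the increments of an $\mathbb R^n$-valued sequence $f$ over at most $2^k$ nonoverlapping intervals of a period, then $\sum_l\|d_l\|_2^2\le2\Phi_k(f)^2$.*

*Proof.* Summation by parts gives $\sum_j(c_j-c_{j+1})(\beta_1+\dots+\beta_j)=\sum_jc_j\beta_j$, and (i) follows from the Cauchy–Schwarz inequality. For boundedness, let $\beta_1$ be the total variation over a period and let the other $\beta_j$ vanish.

For (ii), fix $i$. Let $\beta$ list the positive increments of $f_i$ in decreasing order, padded with zeros. Then $v_j(f_i)\ge\beta_1+\dots+\beta_j$. Taking $c$ proportional to $\beta$ gives $\|\beta\|_2\le\|f_i\|_{(k)}$. The same bound holds for the negative increments. Square, add, and sum over $i$. □

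The next proof uses the dyadic decomposition behind the Rademacher–Menshov inequality; see [15] for its use with variation norms. A preliminary sampling step makes the estimate independent of both the period and the dimension.

**Lemma 11.** *Let $f$ be a periodic sequence in $\mathbb R^n$, let $E\in\mathbb R^{n\times n}$, and put $\nu:=\lceil\log_2(4r(E))\rceil$. Then, for every $k\ge0$,*

$$\Phi_k(Ef)\le\sqrt2\,\|E\|_2\sum_{l=0}^{k+\nu}\Phi_l(f).$$

*Proof.* Put $L:=k+\nu$ and $\theta:=2^{(1-L)/2}\Phi_L(f)$. Let $\tau_0:=0$, and let $\tau_{a+1}$ be the first $t\in(\tau_a,T-1]$ with $\|f(t)-f(\tau_a)\|_2>\theta$, as long as one exists. There are at most $2^L$ times $\tau_a$. Otherwise, Lemma 10(ii) would give $2^L\theta^2<2\Phi_L(f)^2=2^L\theta^2$.

For $0\le t<T$, let $f'(t):=f(\tau_a)$ for the last $\tau_a\le t$, and extend $f'$ periodically. Component $i$ of $E(f-f')$ is bounded in modulus by $\theta$ times the Euclidean norm of row $i$ of $E$. Apply Lemma 10(i) with every $\beta_j$ equal to twice this bound. Since $2^\nu\ge4r(E)$, we get

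$$\Phi_k(E(f-f'))\le2^{1+k/2}\theta\|E\|_F\le\sqrt2\,\|E\|_2\Phi_L(f).\tag{12}$$

Repeat the last $\tau_a$ until there are exactly $2^L$ times, and regard $F(a):=f(\tau_a)$ as a $2^L$-periodic sequence. Up to repetitions, $F$ and $f'$ take the same values in the same cyclic order, so $\Phi_k(Ef')=\Phi_k(EF)$. Let $F^{(l)}$ be obtained by averaging $F$ over each of the $2^l$ consecutive blocks of length $2^{L-l}$. Then $F^{(0)}$ is constant and $F^{(L)}=F$.

Fix $l<L$, and put $w:=2^{L-l-1}$. On a block $J$ of level $l$ with first point $o_J$, the difference $F^{(l+1)}-F^{(l)}$ equals $-d_J/2$ on the first half and $d_J/2$ on the second, where

$$d_J=\frac1w\sum_{a=0}^{w-1}\big(F(o_J+a+w)-F(o_J+a)\big).$$

For fixed $a$, the summands belonging to the $2^l$ blocks are increments of $f$ over nonoverlapping intervals. By convexity and Lemma 10(ii), $\sum_J\|d_J\|_2^2\le2\Phi_l(f)^2$.

Consider a sum defining $v_j$ for component $i$ of $E(F^{(l+1)}-F^{(l)})$. Its $2j$ evaluation points carry signs that alternate cyclically. The signs within any half-block therefore sum to $0$ or $\pm1$, and at most $2j$ half-blocks have a nonzero sum. Hence, $v_j$ is at most the sum of the $j$ largest numbers $|[Ed_J]_i|$, padded with zeros if necessary. Lemma 10(i) gives

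$$\Phi_k\big(E(F^{(l+1)}-F^{(l)})\big)\le\Big(\sum_J\|Ed_J\|_2^2\Big)^{1/2}\le\sqrt2\,\|E\|_2\Phi_l(f).$$

Summing over $l<L$ and adding (12) proves the lemma. □

*Proof of Proposition 5.* Let $P\ge0$ consist of the positive off-diagonal entries of $B$, and put $M:=B-P$. Then $\langle B\rangle=M-P$, so $M$ is an M-matrix. By (2), the sequence in Lemma 9 is $g=q+Ps+Es$.

Fix $i$ and $j$, and choose intervals $[a_l,b_l]$ that attain $v_j(-s_i)=v_j(s_i)$. Apply Lemma 9 on each interval. Each component of the resulting vector $\delta^{(l)}$ is an increment of that component of $g$ over a subinterval of $[a_l,b_l]$, so $\sum_l\delta^{(l)}\le v_j(g)$. As $i$ was arbitrary,

$$v_j(s)\le M^{-1}v_j(g)\le M^{-1}Pv_j(s)+M^{-1}v_j(Es).$$

Thus, $M^{-1}\langle B\rangle v_j(s)\le M^{-1}v_j(Es)$. Multiplying by $\langle B\rangle^{-1}M=I+\langle B\rangle^{-1}P\ge0$ yields

$$v_j(s)\le\langle B\rangle^{-1}v_j(Es)\qquad\text{for all }j.$$

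Since $\|\cdot\|_{(k)}$ is a maximum of nonnegative combinations of the $v_j$, the same componentwise inequality holds with $\|\cdot\|_{(k)}$ in place of $v_j$. Taking Euclidean norms and applying Lemma 11, we obtain

$$\Phi_k(s)\le\sqrt2\,\|\langle B\rangle^{-1}\|_2\|E\|_2\sum_{l=0}^{k+\nu}\Phi_l(s)\qquad(k\ge0).\tag{13}$$

Let $\rho:=1+1/\nu$. The numbers $\Phi_k(s)$ are bounded, so some $k$ maximizes $\rho^{-k}\Phi_k(s)$. For this $k$,

$$\sum_{l=0}^{k+\nu}\Phi_l(s)\le\frac{\rho^{\nu+1}}{\rho-1}\Phi_k(s)\le\mathrm e\,(\nu+1)\Phi_k(s)\le\mathrm e\log_2(16\,r(E))\,\Phi_k(s).$$

Together with (3) and (13), this gives $\Phi_k(s)\le(\sqrt2\,\mathrm e/4)\Phi_k(s)$. Since $\sqrt2\,\mathrm e<4$, we have $\Phi_k(s)=0$, and by maximality $\Phi_0(s)=0$. Hence, $v_1(s)=0$ and $s$ is constant. By (2), so is $z$. □

*Proof of Theorem 2.* If Algorithm 1 revisited a partition, then the iterates between the two visits would define a periodic walk. Each iteration changes a negative component of $s$ or $z$ to zero, which contradicts Proposition 5. Step 3 can be executed whenever the KKT residual is nonzero, and there are finitely many partitions. The algorithm therefore stops in step 2. □
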